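\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\g}{\mathfrak g}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Words in two random elements of $SU(d)$]{On words in two random elements of a special unitary group of large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G=SU(d)$, a group of dimension $n=d^2-1$, and let $a,b$ be independent Haar random elements of $G$. We show that, with probability tending to $1$ as $d\to\infty$, the words of length at most $n(\log n)^C\log^4(1/r)$ in $a^{\pm1},b^{\pm1}$ form an $r$-net of $G$ in the operator norm for every $r\in(0,1/2]$. Here $C$ is an absolute constant. We deduce a bound, polynomial in $n$, on the time that the lazy random walk with these generators takes to equidistribute after smoothing by the heat kernel. A counting argument shows that for fixed $r\le1/100$ our bound on the word length is optimal up to the power of $\log n$. On the $n$-dimensional torus, by contrast, two generators require words of length exponential in $n$.
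\end{abstract}
\maketitle

\section{Introduction}

Let $G=SU(d)$, let $n=d^2-1$ be its dimension, and measure distances in $G$ by the operator norm. Draw $a,b$ independently from the Haar measure and put $\A=\{a,a^{-1},b,b^{-1}\}$. An $r$-net is a set that comes within distance $r$ of every point of $G$. Narayanan \cite{Nar} showed that in a compact connected Lie group of dimension $n$, with a Riemannian metric, $O(n\log(1/r))$ random generators and words of length $O(n\log(1/r))$ produce an $r$-net, up to additive constants depending on the group. He used the torus to show that words this short can require this many generators. We ask whether the same is true far from the abelian case. As $d$ grows, can \emph{two} random elements cover $SU(d)$ with words of length nearly linear in $n$?

Our main result, Theorem~\ref{thm:net}, says that they can. With probability tending to $1$, for all $r\in(0,1/2]$ at once, the words in $\A$ of length at most
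\begin{equation}\label{eq:main}
n(\log n)^C\log^4(1/r)
\end{equation}
form an $r$-net, where $C$ is an absolute constant. Theorem~\ref{thm:equi} deduces that the lazy random walk, smoothed by the heat kernel at time $t$, is within $\eta$ of uniform in $L^2$ after $n^3(\log n)^C\log^9(1/(t\eta))$ steps, for $t,\eta\le1/2$. In Section~\ref{sec:lower} we check that for fixed $r\le 1/100$, only the power of $\log n$ in \eqref{eq:main} can be improved. We treat only the groups $SU(d)$, and we do not claim that the dependence on $r$, or the bound for the random walk, is sharp.

The argument of \cite{Nar}, like the theorem of Alon and Roichman \cite{AR} on which it is modelled, establishes a spectral gap in all the representations visible at scale $r$. We use a gap only in small representations, and proceed in two stages. First we let the word length grow until two words come moderately close to each other. The danger is that, long before this happens, many words might be extremely close together, so that there are few essentially different words and no usable small element. We exclude this by integration by parts in the variable $a$. The outcome is a number $s$, a family of $e^s$ well separated words, and one word that is near the identity but not too near, all of length about $s$. The second stage is deterministic. We shrink the last word by commutators and show that most of $G$ is approximated by products of about $n/s$ of its conjugates. The unknown number $s$ cancels from the total length.

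For a fixed group and fixed dense generators, the Solovay--Kitaev theorem \cite{DN} and its refinements \cite{Var,Kup} give nets of words of length polylogarithmic in $1/r$. For algebraic generators the length is $O(\log(1/r))$ \cite{BG}. The constants in these results depend on the generators and on $d$. Bourgain \cite{Bou} drew attention to the dependence on $d$, and proved polynomial bounds for a walk built from copies of $SU(2)$ acting on adjacent coordinates. Special expanding sets in unitary groups are constructed in \cite{ABHHT}. For a bounded number of Haar random generators, a spectral gap is known in representations of dimension up to $\exp(d^{1/3-\eps})$ \cite{MS,CGH}, whereas a net of small constant radius has at least $\exp(cd^2)$ points. We have not found in the literature a bound polynomial in $d$ for nets of words in such generators. The analogous problem for finite groups is treated in \cite{HSZ} for symmetric groups and in \cite{EJ} for classical groups. Those proofs obtain an element of small support as a power of a short word, a device that we do not have here.

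Several of our tools are borrowed. The integration by parts is a weighted form of the Schwinger--Dyson equation, which Hastings \cite{Has} applied to quantum expanders. Producing elements of prescribed size by commutators is close to Kuperberg's construction of roughly exponential steps \cite{Kup}. Pisier's $K$-convexity bound is used as in the local theory of normed spaces \cite{Pis}. The passage from convex combinations to products is Campbell's random product formula \cite{Cam}, analysed as in \cite{CHKT}.

\section{Analysis on the special unitary group}

The letters $C,c$ denote positive absolute constants that may change from line to line. We assume that $d$ is large, and $o(1)$ refers to $d\to\infty$. Haar measure has mass $1$, and we identify a word with its value in $G$. For a $d\times d$ matrix $X$, let $\|X\|$ be its operator norm, and put
\[
\tau(X)=\tfrac1d\Tr X,\quad \|X\|_p=(\tau|X|^p)^{1/p},\quad |X|_{HS}=\sqrt d\,\|X\|_2,\quad X^\circ=X-\tau(X)I .
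\]
For unitary $h,u,v$, let
\[
\rho(h)=\|h^\circ\|_2=\sqrt{1-|\tau(h)|^2},\qquad \rho(u,v)=\rho(u^{-1}v).
\]
Then $\rho(u,v)$ is the sine of the angle between the lines $\mathbb Cu$ and $\mathbb Cv$. It is a bi-invariant pseudometric, and $\rho(u,v)\le\|u-v\|_2$.

Let $\g=\mathfrak{su}(d)$ and $\Ad(u)X=uXu^{-1}$. If $(T_\alpha)$ is a basis of $\g$ orthonormal for $|\cdot|_{HS}$, then for every matrix $Z$,
\begin{equation}\label{eq:cas}
\sum_\alpha T_\alpha ZT_\alpha=Z/d-(\Tr Z)I .
\end{equation}
By Schur's lemma, the Haar average of $\Ad(u)^{-1}B\Ad(u)$ is $(\Tr B/n)I$ for every linear map $B$ of the traceless matrices. If $X$ is traceless, $(\ad X)^*\ad X$ has trace $2d^2\|X\|_2^2$. Hence for traceless $X,Y$,
\begin{equation}\label{eq:schur}
\int_G\|[X,\Ad(u)Y]\|_2^2\,du=\frac{2d^2}{d^2-1}\|X\|_2^2\|Y\|_2^2 .
\end{equation}

We will use four known results. The first is concentration of measure \cite[Chapter 5]{Mec}.

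\begin{theorem}\label{thm:conc}
If $f$ is a function on $G$ or $G^2$ that is $\kappa$-Lipschitz for $|\cdot|_{HS}$, then $\p(|f-\E f|\ge t)\le C\exp(-cdt^2/\kappa^2)$. In particular $\|f-\E f\|_{L^p}\le C\kappa\sqrt{p/d}$ for $p\ge1$.
\end{theorem}

Let $\pi_K$ be the restriction of $u\mapsto(u\otimes\bar u)^{\otimes K}$ to the orthogonal complement of the invariant vectors. The next statement is a case of a theorem of Magee and de la Salle \cite[Theorem 1.1]{MS}. They work in $U(d)$, which makes no difference because $\pi_K$ is trivial on scalars.

\begin{theorem}\label{thm:MS}
Let $x,y$ be the generators of the free group in its regular representation. For each noncommutative polynomial $p$,
\[
\max_{1\le K\le d^{1/50}}\big|\,\|p(\pi_K(a),\pi_K(b))\|-\|p(x,y)\|\,\big|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

Part (i) below is due to Ahlswede and Winter \cite{AW}. Part (ii) is Tropp's matrix Azuma inequality \cite[Theorem 7.1]{Tro}, applied to Hermitian dilations.

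\begin{theorem}\label{thm:mat}
\textup{(i)} Let $A_1,\dots,A_N$ be i.i.d.\ Hermitian $D\times D$ matrices with $0\le A_i\le I$ and $\E A_i\ge\mu I$. Then $\frac1N\sum A_i\ge\frac\mu2I$ with probability at least $1-2De^{-c\mu N}$.

\textup{(ii)} If $V_0,\dots,V_N$ is a martingale of $d\times d$ matrices with $\|V_l-V_{l-1}\|\le\kappa$, then $\p(\|V_N-V_0\|\ge t)\le2d\exp(-t^2/(8N\kappa^2))$.
\end{theorem}

Finally we need the inequalities of Chevet and Sudakov \cite[Chapters 8 and 7]{Ver} and of Pisier \cite[Theorem 2.5]{Pis}. Here $\gamma$ is a standard Gaussian vector in the Euclidean space concerned.

\begin{theorem}\label{thm:gauss}
\textup{(i)} If $\Gamma$ is a matrix of independent standard complex Gaussians, then $\E\|A\Gamma B\|\le C(\|A\|\,|B|_{HS}+|A|_{HS}\|B\|)$.

\textup{(ii)} If $z_1,\dots,z_N$ are at mutual distances at least $\kappa$, then $\E\max_i\langle\gamma,z_i\rangle\ge c\kappa\sqrt{\log N}$.

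\textup{(iii)} Let $\K\subset\mathbb R^n$ be a symmetric convex body, with norm $\|\cdot\|_\K$. Let $F:\mathbb R^n\to\K$ be measurable, and put $Bv=\E[F(\gamma)\langle\gamma,v\rangle]$. Then $\E\|B\gamma\|_\K\le C\log(n+1)$.
\end{theorem}

We now fix the parameters
\[
q=\lceil\log d\rceil,\qquad K=M=2q,\qquad J=\lceil\log^3d\rceil,\qquad\delta=1/10,
\]
and write $\pi=\pi_K$. Our \emph{letters} are $x_i=b^ia$ for $i\in[M]=\{1,\dots,M\}$. A letter carries entropy $\log M$ but contains $a$ only once, which will be important. Let $\nu$ be the law of a product of $J$ independent uniform letters. Its support consists of words of length at most $J(M+1)\le\log^5d$.

In the regular representation, $\|(1+y)x(1+y)\|<4$. Otherwise $y$ and $x^{-1}yx$ would have common almost invariant vectors, although they generate a non-amenable group. Fix $\theta<1$ such that this norm is less than $4\theta$. Call $(a,b)$ \emph{good} if
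\begin{enumerate}
\item[(G1)] $\|(1+\pi(b))\pi(a)(1+\pi(b))\|\le4\theta$;
\item[(G2)] $|\tau(w)|\le d^{-1/2}$ for every word $w$ of length at most $\log^5d$ in which $a$ or $b$ has nonzero exponent sum.
\end{enumerate}
Call it \emph{nearly good} if these hold with $(1+\theta)/2$ in place of $\theta$ and $2d^{-1/2}$ in place of $d^{-1/2}$. If $(a,b)$ is good and $\|a'-a\|\le1/d$, then $(a',b)$ is nearly good.

\begin{lemma}\label{lem:good}
The pair $(a,b)$ is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:MS} gives (G1). For a word as in (G2), multiplying the appropriate generator by $e^{2\pi i/d}$ shows that $\E\tau(w)=0$. The function $\tau(w)$ is $d^{-1/2}\log^5d$-Lipschitz, so the bound fails with probability at most $C\exp(-cd/\log^{10}d)$. There are only $\exp(O(\log^5d))$ such words.
\end{proof}

A \emph{polynomial} on $G$ will mean a linear combination of matrix coefficients of $(u\otimes\bar u)^{\otimes K}$. This includes all functions that are homogeneous of the same degree $j\le K$ in the entries of $u$ and in those of $\bar u$.

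\begin{lemma}\label{lem:design}
If $(a,b)$ is nearly good, then every polynomial $Q$ satisfies
\[
\Big|\int Q\,d\nu-\int Q\,du\Big|\le d^{-10}\int|Q|\,du .
\]
\end{lemma}
\begin{proof}
Since $M$ is even, $\frac1M\sum_i\pi(b)^i$ is the product of $\frac12(1+\pi(b))$ and a contraction commuting with it. Therefore the square of $\frac1M\sum_i\pi(x_i)$ has norm at most $(1+\theta)/2$, and $\|\int\pi\,d\nu\|\le\exp(-c\log^3d)$. Expand $Q$ in its Fourier series. A nontrivial irreducible representation $\sigma$ contributes at most $(\dim\sigma)^2\|Q\|_{L^1}\|\int\pi\,d\nu\|$ to the difference. The sum of $(\dim\sigma)^2$ over those that occur is at most $d^{4K}=\exp(O(\log^2d))$.
\end{proof}

\section{Separated words and a word near the identity}

For $\omega\in[M]^j$ put $w_\omega=x_{\omega_1}\cdots x_{\omega_j}$. For $i\in[M]$ and $1\le l\le j$, let
\[
p_l(\omega,i)=b^{-i}x_{\omega_1}\cdots x_{\omega_l}a^{-1},\qquad S_i(\omega)=\sum_{l=2}^j\tau(p_l(\omega,i))\,p_l(\omega,i)^{-1}.
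\]
Thus $p_l(\omega,i)$ is the part of $b^{-i}w_\omega$ that precedes the $l$-th occurrence of $a$. The sums $S_i$ are the error terms in the following inequality.

\begin{lemma}\label{lem:SD}
Fix $b$ and $\omega,\omega'\in[M]^j$, and put $i=\omega_1$, $i'=\omega_1'$. Let $f:G\to[0,1]$ be a $1/R$-Lipschitz function of $a$. Then, with expectations taken over $a$,
\begin{align*}
\E\big[f\,|\tau(w_\omega w_{\omega'}^{-1})|^2\big]\le{}&\E\big[f\,\big(\|S_i(\omega)\|_2+\|S_i(\omega')\|_2+|\tau(b^{i'-i})|\big)\big]\\
&+\Big(\frac1{Rd^{3/2}}+\frac{2j}{d^2}\Big)\p(f>0).
\end{align*}
\end{lemma}
\begin{proof}
Write $F=b^{-i}w_\omega w_{\omega'}^{-1}b^i$, $p_l=p_l(\omega,i)$ and $p_l'=p_l(\omega',i)$, so that $p_1=I$ and $p'_1=b^{i'-i}$. Let $\partial_\alpha$ be the derivative along $a\mapsto e^{tT_\alpha}a$. Then
\begin{equation}\label{eq:der}
\partial_\alpha F=\sum_{l=1}^jp_lT_\alpha p_l^{-1}F-\sum_{l=1}^jFp_l'T_\alpha p_l'^{-1}.
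\end{equation}
Apply \eqref{eq:cas}. The terms $Z/d$ cancel between the two sums, leaving
\[
\sum_\alpha\partial_\alpha\Tr(T_\alpha F)=-d^2\big(\tau(F)+\tau(SF)-\tau(FS'^*)\big),
\]
where $S=S_i(\omega)$ and $S'=S_i(\omega')+\tau(p_1')p_1'^{-1}$. For unitary $U$ we have $\sum_\alpha|\Tr(T_\alpha U)|^2\le d$. The flows preserve Haar measure, so integration by parts and the Cauchy--Schwarz inequality give, for any Lipschitz function $\psi$,
\[
\big|\E\big[\psi\,\big(\tau(F)+\tau(SF)-\tau(FS'^*)\big)\big]\big|\le d^{-3/2}\,\E|\nabla\psi| .
\]
Take $\psi=f\,\overline{\tau(F)}$. By \eqref{eq:der}, $|\nabla\tau(F)|\le2j/\sqrt d$. Hence $|\nabla\psi|\le(1/R+2j/\sqrt d)\mathbf 1_{f>0}$ almost everywhere. It remains to note that $|\tau(F)|\le1$, $|\tau(SF)|\le\|S\|_2$ and $|\tau(FS'^*)|\le\|S'\|_2$.
\end{proof}

For most $\omega$, the sum $S_i(\omega)$ consists of $j-1$ nearly orthogonal terms of size about $1/d$. It therefore stays small until $j$ is of order $d^2$.

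\begin{lemma}\label{lem:S}
Let $(a,b)$ be nearly good, $j\le d^2/1000$ and $i\in[M]$. For uniform $\omega\in[M]^j$,
\[
\E_\omega\big(\|S_i(\omega)\|_2-\tfrac1{10}\big)_+\le C\sqrt J/d .
\]
\end{lemma}
\begin{proof}
Write $p_m=p_m(\omega,i)$ and $t_m=\tau(p_m)$. By (G2), the terms with $2\le m\le J$ contribute at most $2Jd^{-1/2}$ to $\|S_i(\omega)\|_2$. Put $\Sigma_l=\sum_{J<m\le l}t_mp_m^{-1}$ and $\kappa=\max_{l\le j}\|\Sigma_l\|_2$. For $m>J$ let $t_m'=\tau(p_m\Sigma_{m-J})/\|\Sigma_{m-J}\|_2$, with $t'_m=0$ if $\Sigma_{m-J}=0$. Set
\[
v_m=|t_m|^2+|t'_m|^2,\qquad V=\sum_{J<m\le j}v_m .
\]
We have
\[
\|\Sigma_l\|_2^2=\sum_{J<m\le l}\big(|t_m|^2+2\operatorname{Re}\big(\bar t_m\tau(p_m\Sigma_{m-1})\big)\big).
\]
Split $\Sigma_{m-1}$ into $\Sigma_{m-J}$ and the remaining terms. The first part contributes at most $\sum 2\kappa|t_m||t_m'|\le\kappa V$. For $0<m-m'<J$, (G2) gives $|\tau(p_mp_{m'}^{-1})|\le2d^{-1/2}$, so the second part contributes at most $4Jd^{-1/2}V\le V$. Thus $\kappa^2\le2V+\kappa V$, and
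\[
\kappa\le V+\sqrt{2V}\le\tfrac1{20}+11V .
\]

Given $\omega_1,\dots,\omega_{m-J}$, both $t_m$ and $t_m'$ have the form $\tau(yZ)$, with $y\sim\nu$ and a fixed $Z$ satisfying $\|Z\|_2\le1$. For Haar distributed $y$, we have $\E|\tau(yZ)|^2\le d^{-2}$, and $\E|\tau(yZ)|^4\le Cd^{-4}$ by Theorem~\ref{thm:conc}. By Lemma~\ref{lem:design}, the conditional mean of $v_m$ is at most $4d^{-2}$, and $\E v_m^2\le Cd^{-4}$. After these conditional means are subtracted, terms whose indices differ by at least $J$ are orthogonal. So $V\le4j/d^2+|V'|$, where $\E V'^2\le CJj/d^4\le CJ/d^2$. Altogether
\[
\|S_i(\omega)\|_2\le2Jd^{-1/2}+\tfrac1{20}+\tfrac{44}{1000}+11|V'|\le\tfrac1{10}+11|V'|. \qedhere
\]
\end{proof}

Let $\mathcal E_j$ be the event that
\[
\rho(w_\omega,w_{\omega'})\notin(\delta/3,\delta)\quad\text{for all }\omega,\omega'\in[M]^j .
\]
Left invariance of $\rho$ gives $\mathcal E_j\subset\mathcal E_{j-1}$. On $\mathcal E_j$, the relation $\rho(w_\omega,w_{\omega'})\le\delta/3$ is transitive, so it defines a partition $\PP_j$ of $[M]^j$.

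For each partition $\PP$ of $[M]^j$, fix a maximal family of disjoint pairs $\{\omega,\omega'\}$ such that $\omega,\omega'$ lie in the same class and $\omega_1\ne\omega_1'$. Let $m(\PP)$ be the proportion of $[M]^j$ covered by these pairs. Put $m_j=m(\PP_j)$ if $(a,b)$ is good and $\mathcal E_j$ holds, and $m_j=0$ otherwise.

\begin{lemma}\label{lem:match}
For $j\le d^2/1000$, we have $\E m_j\le C\max(j,d^{7/4})/d^2$.
\end{lemma}
\begin{proof}
Fix $b$, and put $j_*=\max(j,d^{7/4})$ and $R=\delta\sqrt d/(20j_*)$. Let $E_\PP$ be the set of $a$ for which $(a,b)$ is good, $\mathcal E_j$ holds and $\PP_j=\PP$. For each $\PP$ with $E_\PP$ nonempty, define
\[
f_\PP(a)=\big(1-\operatorname{dist}_{HS}(a,E_\PP)/R\big)_+ .
\]
Moving $a$ by at most $R$ moves each $w_\omega$ by at most $jR/\sqrt d\le\delta/20$ in $\|\cdot\|_2$. Therefore, where $f_\PP>0$, words in the same class of $\PP$ are at $\rho$-distance less than $\delta/2$, and words in different classes are at distance at least $9\delta/10$. It follows that \emph{the sets $\{f_\PP>0\}$ are pairwise disjoint}. Since $R\le1/d$, the pair $(a,b)$ is nearly good on each of them.

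Let $e(\omega)=\sum_{i\in[M]}(\|S_i(\omega)\|_2-\frac1{10})_+$. Apply Lemma~\ref{lem:SD} with $f=f_\PP$ to one of the chosen pairs. Where $f_\PP>0$, we have $|\tau(w_\omega w_{\omega'}^{-1})|^2\ge0.99$ and $|\tau(b^{i'-i})|\le2d^{-1/2}$. Hence
\[
\tfrac12\E f_\PP\le\E\big[f_\PP\,(e(\omega)+e(\omega'))\big]+C\frac{j_*}{d^2}\,\p(f_\PP>0).
\]
Sum over the $m(\PP)M^j/2$ disjoint pairs, divide by $M^j$, and use Lemma~\ref{lem:S}. This gives
\[
\tfrac14m(\PP)\,\p(E_\PP)\le C\Big(\frac{M\sqrt J}d+\frac{j_*}{d^2}\Big)\p(f_\PP>0)\le C\frac{j_*}{d^2}\,\p(f_\PP>0).
\]
Now sum over $\PP$, using disjointness, and average over $b$.
\end{proof}

\begin{proposition}\label{prop:s}
With probability $1-o(1)$, the pair $(a,b)$ is good and there is an integer $1\le s\le d^2$ with the following properties.
\begin{enumerate}
\item[(i)] There is a set $\mathcal U$ of at least $e^s$ words of length at most $(M+1)s$, at mutual $\rho$-distances at least $\delta$.
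\item[(ii)] There is a word $h_0$ of length at most $4(M+1)s$ with $\delta/3<\rho(h_0)<\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
A set of unitaries that is $\delta$-separated for $\rho$ is also $\delta$-separated in the unit sphere of $\|\cdot\|_2$. It therefore has at most $(3/\delta)^{2d^2}=e^{C_0d^2}$ elements. Let $L=\lceil3C_0d^2/\log M\rceil$. Since $M\to\infty$, we have $L=o(d^2)$, and Lemma~\ref{lem:match} gives
\[
\E\sum_{j\le L}\frac{m_j}j\le C\Big(\frac L{d^2}+d^{-1/4}\log d\Big)=o(1).
\]
So with probability $1-o(1)$, the pair is good and $\sum_{j\le L}m_j/j\le1/4$. Assume that this is the case.

Suppose $j\le L$ and $\mathcal E_j$ holds. Let $H_j$ be the Shannon entropy of the class in $\PP_j$ of a uniform $\omega\in[M]^j$, and let $H_0=0$. By left invariance, the conditional entropy of this class given $\omega_1$ is $H_{j-1}$. Thus $H_j-H_{j-1}$ is the mutual information between $\omega_1$ and the class. By maximality of the family of pairs, the unpaired members of any one class share their first letter. So $\omega_1$ can be guessed from the class with error probability at most $m_j$, and Fano's inequality gives
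\[
H_j-H_{j-1}\ge(1-m_j)\log M-\log2 .
\]
The same holds at all smaller indices, and $\sum_{l\le j}m_l\le j/4$. Hence $H_j\ge\frac j2\log M$, so $\PP_j$ has at least $M^{j/2}$ classes. Representatives of distinct classes are $\delta$-separated.

Since $M^{L/2}>e^{C_0d^2}$, the event $\mathcal E_L$ must fail. The event $\mathcal E_1$ holds by (G2). Let $s<L$ be the largest index for which $\mathcal E_s$ holds. Representatives of the classes of $\PP_s$ give (i). The failure of $\mathcal E_{s+1}$ gives (ii), with $h_0=w_\omega^{-1}w_{\omega'}$ for suitable $\omega,\omega'\in[M]^{s+1}$.
\end{proof}

\section{An upper bound on the Hausdorff distance, and equidistribution}

Throughout this section, fix a pair $(a,b)$ satisfying the conclusion of Proposition~\ref{prop:s}, together with $s$, $\mathcal U$ and $h_0$. We first shrink $h_0$. In doing so we must control
\[
\phi(h)=\|h^\circ\|/\|h^\circ\|_2,
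\]
which is large when a few eigenvalues of $h$ lie far from the others.

\begin{lemma}\label{lem:comm}
Let $h,h'\in G$, and write $\rho,\rho',\phi,\phi'$ for $\rho(h),\rho(h'),\phi(h),\phi(h')$. Suppose $0<\rho,\rho'\le1/10$ and $\phi,\phi'\le d^{1/10}$. Then there is $y\in\operatorname{supp}\nu$ such that, with $g=yh'y^{-1}$, the commutator $z=hgh^{-1}g^{-1}$ satisfies
\[
\rho\rho'\le\rho(z)\le2\rho\rho',\qquad\phi(z)\le C(\phi+\phi').
\]
\end{lemma}
\begin{proof}
First let $y$ be Haar distributed. Put $D=[h^\circ,g^\circ]$, so that $z-I=D(gh)^{-1}$. Put $\kappa=\|h^\circ\|\|h'^\circ\|\le d^{1/5}\rho\rho'$. Then $\|D\|\le2\kappa$, and $D$ and $z$ are $8\kappa$-Lipschitz functions of $y$ for $|\cdot|_{HS}$.

By \eqref{eq:schur}, $m:=\E\|D\|_2^2=(2+o(1))(\rho\rho')^2$. By Schur's lemma,
\[
\E\tau(z)=|\tau(h')|^2+\rho'^2(|\Tr h|^2-1)/n,
\]
which is real. As $\|D\|_2^2=2-2\operatorname{Re}\tau(z)$, this mean equals $1-m/2$. Theorem~\ref{thm:conc} gives
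\[
\E|\tau(z)-1+m/2|^2\le C\kappa^2/d^2,\qquad\E(\|D\|_2^2-m)^2\le C\kappa^4/d^2 .
\]
Both integrands are nonnegative polynomials in $y$, so by Lemma~\ref{lem:design} the same bounds hold for $y\sim\nu$. With $\nu$-probability $1-o(1)$, therefore, $\|D\|_2^2=(2+o(1))(\rho\rho')^2$ and $|\tau(z)-1|\le\rho\rho'/10$. Since $\rho(z)^2=\|D\|_2^2-|\tau(z)-1|^2$, the first assertion holds for such $y$.

For the second we use a comparison of Marcus and Pisier \cite{MP}. A complex Gaussian matrix can be written $\Gamma=y|\Gamma|$, where $y$ is Haar distributed in $U(d)$ and independent of $|\Gamma|$. The mean of $|\Gamma|$ is a scalar that is at least $c\sqrt d$. Jensen's inequality and Theorem~\ref{thm:gauss}(i) give
\[
\E\|AyB\|\le C(\|A\|\|B\|_2+\|A\|_2\|B\|),
\]
and the left side is the same for Haar distributed $y\in G$. Hence $\E\|D\|\le C(\phi+\phi')\rho\rho'$. Since $\kappa\sqrt{q/d}\le\rho\rho'$, Theorem~\ref{thm:conc} gives the same bound for $(\E\|D\|^{2q})^{1/2q}$.

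The function $\Tr(D^*D)^q$ is a polynomial lying between $\|D\|^{2q}$ and $d\|D\|^{2q}$, and $d^{1/2q}\le2$. By Lemma~\ref{lem:design} and Markov's inequality, $\|D\|\le C(\phi+\phi')\rho\rho'$ with $\nu$-probability at least $1/2$. Finally, $\|z^\circ\|\le2\|z-I\|=2\|D\|$.
\end{proof}

\begin{lemma}\label{lem:scale}
There is $\Lambda=(\log d)^C$ such that for every $\zeta\in[d^{-2},1/10]$, some word $h$ of length at most $\Lambda s$ satisfies $\zeta/\Lambda\le\rho(h)\le\zeta$ and $\phi(h)\le\Lambda$.
\end{lemma}
\begin{proof}
Let $\mathcal H_0=\{h_0\}$, noting that $\phi(h_0)\le60$. Obtain $\mathcal H_{i+1}$ from $\mathcal H_i$ by adding, for each $h,h'\in\mathcal H_i$, a commutator given by Lemma~\ref{lem:comm}. Stop at $i_*=\lceil\log_2(2\log d)\rceil$. Each step multiplies the bound on $\phi$ by a constant, and changes the bound $\ell$ on the length to $4\ell+4\log^5d$. So throughout, $\phi\le(\log d)^C$, the lengths are at most $s(\log d)^C$, and Lemma~\ref{lem:comm} applies.

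Put $\sigma(h)=-\log(2\rho(h))$. The commutator $z$ of Lemma~\ref{lem:comm} satisfies
\[
0\le\sigma(z)-\sigma(h)-\sigma(h')\le\log2 .
\]
We claim that for each $x\in[0,2^i]$, some $h\in\mathcal H_i$ has $x\le\sigma(h)\le x+3+i$. This holds for $i=0$, since $1\le\sigma(h_0)\le3$. Given $x\in[0,2^{i+1}]$, choose $h\in\mathcal H_i$ for the value $x/2$. If $\sigma(h)\ge x$, then $h$ will do. Otherwise choose $h'\in\mathcal H_i$ for the value $x-\sigma(h)$, and take the commutator. This proves the claim. Apply it with $i=i_*$ and $x=-\log(2\zeta)$.
\end{proof}

We apply the lemma with
\[
\zeta=\frac{\sqrt s}{d\Lambda^3\log^3d}.
\]
Let $\tilde h$ be the unitary scalar multiple of $h$ with positive trace, and let $X\in\g$ be the traceless part of $\log\tilde h$. We have $\|\tilde h-I\|\le2\Lambda\rho(h)$, and so
\[
\|\log\tilde h-(\tilde h-I)\|\le4\Lambda^2\rho(h)^2\le\rho(h)/2 .
\]
Thus $e^X$ is a scalar multiple of $h$, and $\xi:=\|X\|_2$ satisfies
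\begin{equation}\label{eq:X}
\zeta/(2\Lambda)\le\xi\le2\zeta,\qquad\|X\|\le4\Lambda\xi .
\end{equation}
Give $\g$ the inner product of $\|\cdot\|_2$, and let $\gamma$ be a standard Gaussian vector in $\g$.

\begin{lemma}\label{lem:width}
There is $y_0\in\operatorname{supp}\nu$ such that the set $\mathcal X=\{\Ad(uy_0)X:u\in\mathcal U\}$ satisfies
\[
\beta:=\E\max_{Z\in\mathcal X}\langle\gamma,Z\rangle\ge\frac{c\,\xi\sqrt s}{\Lambda\sqrt{\log d}} .
\]
\end{lemma}
\begin{proof}
Take $y_1,\dots,y_N$ independently from $\nu$, and put $X_i=\Ad(y_i)X$. On traceless complex matrices, $(\ad X_i)^*\ad X_i$ lies between $0$ and $4\|X\|^2I$. Its mean is at least $2\xi^2I$, by \eqref{eq:schur} and Lemma~\ref{lem:design}. By Theorem~\ref{thm:mat}(i) and \eqref{eq:X}, with $N=\lceil C\Lambda^2\log d\rceil$ we can choose the $y_i$ so that
\[
\sum_{i=1}^N\|[X_i,Z]\|_2^2\ge N\xi^2\|Z^\circ\|_2^2\quad\text{for all matrices }Z .
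\]
Taking $Z=u^{-1}u'$ shows that the points $(\Ad(u)X_i)_{i\le N}\in\g^N$, for $u\in\mathcal U$, are at mutual distances at least $\delta\xi\sqrt N$. Let $\gamma_1,\dots,\gamma_N$ be independent copies of $\gamma$. Sudakov's inequality gives
\[
c\,\xi\sqrt{Ns}\le\E\max_u\sum_i\langle\gamma_i,\Ad(u)X_i\rangle\le\sum_i\E\max_u\langle\gamma,\Ad(u)X_i\rangle .
\]
Some term of the last sum is at least $c\,\xi\sqrt{s/N}$.
\end{proof}

Put
\[
\mathcal Y=\{\pm\Ad(y)Z:\ y\in\operatorname{supp}\nu,\ Z\in\mathcal X\},
\]
and let $\K$ be the convex hull of $\mathcal Y$. For each $Z\in\mathcal Y$, the matrix $e^Z$ is a scalar multiple of a word of length at most $s(\log d)^C$.

\begin{lemma}\label{lem:hull}
The set $\K$ has nonempty interior in $\g$, and for every $Y\in\g$,
\[
\|Y\|_{\rm av}:=\int_G\|\Ad(u)Y\|_\K\,du\le\frac{Cd\log d}\beta\,\|Y\| .
\]
\end{lemma}
\begin{proof}
Let $\Xi(\gamma)\in\mathcal X$ be a measurable maximizer of $\langle\gamma,\cdot\rangle$, and let $B_0v=\E[\Xi(\gamma)\langle\gamma,v\rangle]$. Then $\Tr B_0=\beta$ and $\|B_0\|\le\xi$. The function
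\[
F(\gamma)=\int\Ad(y)\,\Xi(\Ad(y)^{-1}\gamma)\,d\nu(y)
\]
takes values in $\K$. The map $B$ associated with $F$ in Theorem~\ref{thm:gauss}(iii) is $\int\Ad(y)B_0\Ad(y)^{-1}d\nu(y)$. With Haar measure in place of $\nu$, this integral would be $(\beta/n)I$. Applying Lemma~\ref{lem:design} to its matrix coefficients, we get
\[
\|B-(\beta/n)I\|\le d^{-10}\xi\le\beta/(2n).
\]
In particular $B$ is invertible, so $\K$ spans $\g$. Moreover $BB^*\ge(\beta/2n)^2I$, so $B\gamma$ has the law of $(\beta/2n)\gamma$ plus an independent centred Gaussian vector. Jensen's inequality and Theorem~\ref{thm:gauss}(iii) now give
\begin{equation}\label{eq:M}
\E\|\gamma\|_{\rm av}=\E\|\gamma\|_\K\le Cn\log d/\beta .
\end{equation}

Next let $Y,Z\in\g$ satisfy $2\|Y\|\le\|Z\|_1$. The sum of the $j$ largest eigenvalues of $iZ$ is a concave function of $j$. It vanishes at $0$ and $d$, and its maximum is $d\|Z\|_1/2$. It is therefore at least $\min(j,d-j)\|Z\|_1/2$. The corresponding sum for $iY$ is at most $\min(j,d-j)\|Y\|$. So the spectrum of $iY$ is majorized by that of $iZ$, and $Y$ is a convex combination of conjugates of $Z$.

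Since $\|\cdot\|_{\rm av}$ is a conjugation-invariant norm, rescaling gives
\[
\|Y\|_{\rm av}\|Z\|_1\le2\|Y\|\,\|Z\|_{\rm av}\quad\text{for all }Y,Z\in\g .
\]
Take $Z=\gamma$ and average. From $\E\|\gamma\|_2^2=n$ and $\E\|\gamma\|_4^4\le Cd^4$, H\"older's inequality gives $\E\|\gamma\|_1\ge cd$. The lemma now follows from \eqref{eq:M}.
\end{proof}

Call a set a \emph{projective $\eps$-net} if every element of $G$ is within $\eps$ of a unitary scalar multiple of one of its elements.

\begin{proposition}\label{prop:coarse}
The words of length at most $d^2(\log d)^C$ form a projective $o(1)$-net.
\end{proposition}
\begin{proof}
For $g\in G$, let $Y(g)$ be the traceless part of the logarithm of $g$ with spectrum in $i(-\pi,\pi]$. Then $\|Y(g)\|\le2\pi$, the map $Y$ commutes with conjugation, and $e^{Y(g)}$ is a scalar multiple of $g$. Haar measure is conjugation invariant, so Lemma~\ref{lem:hull} gives $\int\|Y(g)\|_\K\,dg\le Cd\log d/\beta$. Hence there is a set $\Omega\subset G$ of measure at least $3/4$ on which
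\[
Y(g)\in N\K,\qquad N=\lceil Cd\log d/\beta\rceil .
\]
As $\beta\le\xi d\le d$, rounding up changes $N$ by at most a constant factor. Lemma~\ref{lem:width}, \eqref{eq:X} and the choice of $\zeta$ give
\begin{equation}\label{eq:N}
N\le C\Lambda^5\frac{d^2\log^5d}s,\qquad N\|X\|^2\log d\le\frac C{\sqrt{\log d}} .
\end{equation}

Fix $g\in\Omega$ and write $Y=Y(g)$. There are i.i.d.\ random elements $Z_1,\dots,Z_N$ of $\mathcal Y$ with mean $Y/N$. Both $A:=\E e^{Z_1}$ and $e^{Y/N}$ are contractions within $\|X\|^2/2$ of $I+Y/N$. Therefore $\|A^N-e^Y\|\le N\|X\|^2$. The matrices
\[
V_l=A^{N-l}e^{Z_l}\cdots e^{Z_1},\qquad0\le l\le N,
\]
form a martingale with increments of norm at most $2\|X\|$. By Theorem~\ref{thm:mat}(ii), some outcome satisfies
\[
\|e^{Z_N}\cdots e^{Z_1}-e^Y\|\le N\|X\|^2+C\|X\|\sqrt{N\log d}=o(1).
\]
This product is a scalar multiple of a word of length at most $Ns(\log d)^C$, which by \eqref{eq:N} is at most $d^2(\log d)^{C}$ for a larger constant $C$.

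Finally, every $g\in G$ is a product of two elements of $\Omega$, because $\Omega$ and $g\Omega^{-1}$ must meet.
\end{proof}

To reach smaller scales we use the Solovay--Kitaev iteration, whose constants can be made independent of $d$ (see \cite{DN,Bou}). We include the proof in order to account for the scalars.

\begin{lemma}\label{lem:SK}
There is an absolute $\eps_0>0$ with the following property. If the words of length at most $\ell$ form a projective $\eps_0$-net, then for every $r\in(0,1/2]$ the words of length at most $C\ell\log^4(1/r)$ form an $r$-net.
\end{lemma}
\begin{proof}
Every $Y\in\g$ can be written as $[P,Q]$ with $P,Q\in\g$ of norm at most $2\|Y\|^{1/2}$. We recall the argument of Fong \cite{Fon}. Order the eigenvalues of $iY$ so that their partial sums $s_j$ lie in $[0,2\|Y\|]$. To do this, take a negative eigenvalue next whenever the current sum is at least $\|Y\|$, and otherwise take a nonnegative one if any remains. In the corresponding eigenbasis, let $W$ have entries $W_{j,j+1}=\sqrt{s_j}$ and zeros elsewhere. Then $[W,W^*]=iY$. Take $P$ and $Q$ to be $i\sqrt2$ times the Hermitian real and imaginary parts of $W$.

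Suppose the words of length at most $\ell$ form a projective $\eps$-net, with $\eps$ small. Given $g$, choose such a word $v$ so that $v^{-1}g$ is a scalar multiple of $e^Y$, with $Y\in\g$ and $\|Y\|\le4\eps$. Write $Y=[P,Q]$ as above. Choose unitary scalar multiples $u_1,u_2$ of such words within $\eps$ of $e^P,e^Q$. Then $u_1=I+P+O(\eps)$ and $u_2=I+Q+O(\eps)$, so
\[
u_1u_2u_1^{-1}u_2^{-1}=I+[u_1-I,u_2-I](u_2u_1)^{-1}=e^Y+O(\eps^{3/2}),
\]
with absolute constants. Thus the words of length at most $5\ell$ form a projective $C\eps^{3/2}$-net. Since $\log5/\log(3/2)<4$, iteration gives a projective $r/4$-net of words of length at most $C\ell\log^4(1/r)$.

To remove the scalars, note that every $g\in G$ is a commutator in $G$. Indeed, $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\prod\lambda_j=1$ is the commutator of $\operatorname{diag}(\lambda_1,\lambda_1\lambda_2,\dots,1)$ and a cyclic shift, and both can be rescaled to lie in $G$. Approximate the two entries of the commutator projectively within $r/4$. The scalars cancel, and the resulting word is within $r$ of $g$.
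\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:net}
There is an absolute constant $C$ such that the following holds. Let $a,b$ be independent Haar random elements of $G=SU(d)$, and let $n=d^2-1$. With probability tending to $1$ as $d\to\infty$, for every $r\in(0,1/2]$ and every $g\in G$, there is a word $w$ in $a^{\pm1},b^{\pm1}$ of length at most $n(\log n)^C\log^4(1/r)$ with $\|g-w\|\le r$.
\end{theorem}
\begin{proof}
The conclusion of Proposition~\ref{prop:s} holds with probability $1-o(1)$. When it does, apply Proposition~\ref{prop:coarse} and then Lemma~\ref{lem:SK}.
\end{proof}

The standard passage from nets to spectral gaps, as in \cite{Var,Bou}, now gives equidistribution. Let $\mu$ give mass $1/2$ to $I$ and mass $1/8$ to each of $a^{\pm1},b^{\pm1}$. Let $\Delta=\sum_\alpha\partial_\alpha^2$ be the Laplacian of $G$, and let $\mathsf H_t$ be the density of $e^{t\Delta}\delta_I$. Write $F_\lambda$ for the span of the eigenfunctions of $-\Delta$ with eigenvalues in $(0,\lambda]$.

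\begin{theorem}\label{thm:equi}
There is an absolute constant $C$ such that, with probability tending to $1$ as $d\to\infty$, both of the following hold.
\begin{enumerate}
\item[(i)] For all $\lambda\ge1$, convolution by $\mu$ has norm at most $1-\big(n^2(\log n)^C\log^8(2\lambda)\big)^{-1}$ on $F_\lambda$.
\item[(ii)] For all $t,\eta\in(0,1/2]$ and $\ell\ge n^3(\log n)^C\log^9(1/(t\eta))$,
\[
\|\mu^{*\ell}*\mathsf H_t-1\|_{L^2(G)}\le\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume the conclusion of Theorem~\ref{thm:net}, and write $L_gf(x)=f(g^{-1}x)$. Let $f\in F_\lambda$ be a unit vector. The Haar mean of $\|L_gf-f\|^2_{L^2}$ is $2$, so some $g$ moves $f$ by at least $\sqrt2$. Put $r=1/(10d\sqrt\lambda)$, and choose a word $w$ within $r$ of $g$, of length at most $\ell_0=n(\log n)^C\log^4(1/r)$. The logarithm of $w^{-1}g$ has norm at most $2r$, so its trace, which lies in $2\pi i\mathbb Z$, vanishes. Hence $\|L_gf-L_wf\|_{L^2}\le2r\sqrt{d\lambda}\le1/5$.

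It follows that $w$ moves $f$ by at least $1$, so some element of $\A$ moves it by at least $1/\ell_0$. Thus $\langle f-\mu*f,f\rangle\ge1/(16\ell_0^2)$. Convolution by $\mu$ is positive semidefinite, and (i) follows.

An irreducible representation with highest weight $(m_1,\dots,m_d)$, normalized to have sum zero, has eigenvalue at least $\sum m_i^2$. If that eigenvalue is at most $\lambda$, then the integers $m_i-m_j$ are at most $2\sqrt\lambda$. There are at most $(1+2\sqrt\lambda)^{d-1}$ such weights, and by Weyl's formula each has dimension at most $(1+2\sqrt\lambda)^{d(d-1)/2}$. So $1+\dim F_\lambda\le(1+2\sqrt\lambda)^n$, and
\[
\|\mathsf H_{t/2}\|_{L^2}^2\le\int_0^\infty te^{-t\lambda}(1+2\sqrt\lambda)^n\,d\lambda\le(Cn/t)^{n/2}.
\]
Put $\Theta=\log(2\|\mathsf H_{t/2}\|_{L^2}/\eta)\le Cn\log(n/(t\eta))$ and $\lambda=2\Theta/t$. The component of $\mathsf H_t$ with eigenvalues above $\lambda$ has norm at most $e^{-\lambda t/2}\|\mathsf H_{t/2}\|_{L^2}=\eta/2$. By (i), convolution by $\mu^{*\ell}$ reduces the component in $F_\lambda$ to norm at most $\eta/2$ once $\ell\ge\Theta n^2(\log n)^C\log^8(2\lambda)$. This gives (ii), after enlarging $C$.
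\end{proof}

\section{Lower bounds on the word length}\label{sec:lower}

Consider any $k$ elements of $G$, and suppose that the words of length at most $\ell$ in them and their inverses form an $r$-net. On the ball of radius $1/10$ in $(\g,\|\cdot\|)$, the power series of the exponential gives $\|e^X-e^Y\|\ge\|X-Y\|/2$. By comparison of volumes, this ball contains at least $(50r)^{-n}$ points at mutual distances at least $5r$. No point of the net is within $r$ of the exponentials of two of them. There are at most $(2k+1)^\ell$ words, so
\[
\ell\ge\frac{n\log(1/(50r))}{\log(2k+1)} .
\]
For fixed $r\le1/100$, the length in Theorem~\ref{thm:net} is therefore optimal up to a power of $\log n$. Increasing the number of generators from two to any fixed power of $n$ cannot save more than such a factor. More generally, let $\ell(r)$ be the least length at which the words in $a^{\pm1},b^{\pm1}$ form an $r$-net. If $r\le1/100$ and $\log(1/r)\le n^{o(1)}$, the two bounds together give
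\[
\frac{\log\ell(r)}{\log n}\longrightarrow1\quad\text{in probability.}
\]

On the torus $\mathbb R^n/\mathbb Z^n$ with the supremum metric, the words of length at most $\ell$ in two generators represent at most $(2\ell+1)^2$ elements. An $r$-net thus requires $2\ell+1\ge(2r)^{-n/2}$. The need for many generators, exhibited on the torus in \cite{Nar}, disappears in $SU(d)$ at the cost of logarithmic factors in the word length.

\begin{thebibliography}{99}

\bibitem{AW} R. Ahlswede and A. Winter, \emph{Strong converse for identification via quantum channels}, IEEE Trans. Inform. Theory 48 (2002).

\bibitem{AR} N. Alon and Y. Roichman, \emph{Random Cayley graphs and expanders}, Random Structures Algorithms 5 (1994).

\bibitem{ABHHT} A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow and X. Tan, \emph{Depth-1 expanders on the unitary group and applications}, arXiv:2609.01605.

\bibitem{Bou} J. Bourgain, \emph{On random walks in large compact Lie groups}, arXiv:1501.01597.

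\bibitem{BG} J. Bourgain and A. Gamburd, \emph{A spectral gap theorem in $SU(d)$}, J. Eur. Math. Soc. 14 (2012).

\bibitem{Cam} E. Campbell, \emph{Random compiler for fast Hamiltonian simulation}, Phys. Rev. Lett. 123 (2019).

\bibitem{CGH} C.-F. Chen, J. Garza-Vargas and R. van Handel, \emph{A new approach to strong convergence II. The classical ensembles}, arXiv:2412.00593.

\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng and J. A. Tropp, \emph{Concentration for random product formulas}, PRX Quantum 2 (2021).

\bibitem{DN} C. Dawson and M. Nielsen, \emph{The Solovay--Kitaev algorithm}, Quantum Inf. Comput. 6 (2006).

\bibitem{EJ} S. Eberhard and U. Jezernik, \emph{Babai's conjecture for high-rank classical groups with random generators}, arXiv:2005.09990.

\bibitem{Fon} C. K. Fong, \emph{Norm estimates related to self-commutators}, Linear Algebra Appl. 74 (1986).

\bibitem{Has} M. B. Hastings, \emph{Random unitaries give quantum expanders}, Phys. Rev. A 76 (2007).

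\bibitem{HSZ} H. Helfgott, \'A. Seress and A. Zuk, \emph{Random generators of the symmetric group: diameter, mixing time and spectral gap}, J. Algebra 421 (2015).

\bibitem{Kup} G. Kuperberg, \emph{Breaking the cubic barrier in the Solovay--Kitaev algorithm}, arXiv:2306.13158.

\bibitem{MS} M. Magee and M. de la Salle, \emph{Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations}, arXiv:2409.03626.

\bibitem{MP} M. B. Marcus and G. Pisier, \emph{Random Fourier series with applications to harmonic analysis}, Princeton University Press, 1981.

\bibitem{Mec} E. Meckes, \emph{The random matrix theory of the classical compact groups}, Cambridge University Press, 2019.

\bibitem{Nar} H. Narayanan, \emph{On the distribution of random words in a compact Lie group}, arXiv:1804.07146.

\bibitem{Pis} G. Pisier, \emph{The volume of convex bodies and Banach space geometry}, Cambridge University Press, 1989.

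\bibitem{Tro} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).

\bibitem{Var} P. P. Varj\'u, \emph{Random walks in compact groups}, Doc. Math. 18 (2013).

\bibitem{Ver} R. Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
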